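# Ranking Black Boxes by Load: A Counterexample and Short Proofs for Tracking in Infinite-Server Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** The comparison of timestamp-based tracking accuracies at two $GI/GI/\infty$ queues is revisited. The main theorem of Anandkumar, He, Bisdikian and Agrawal (arXiv:1006.1674, Theorem 1) concerns a queue $Q_k$ with stochastically faster arrivals, longer services and larger service spread than a queue $Q_m$. It asserts that their FIFO matching accuracies satisfy $P_k\le P_m$. We show that this is false, even under identical Poisson arrivals, so the statement has no proof at full strength. We give short proofs of two corrected forms. Under the original hypotheses, $P_k\le 1/(2-P_m)$, and this bound is best possible for every $P_m\in(0,1)$. When the spread condition is strengthened to the dispersive order, the original conclusion holds. The companion theorem on random matching also fails as stated, and we prove it for service densities that are positive exactly on a half-line.

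## 1. Introduction

A monitor that watches a software component from outside sees when transactions enter and leave. It does not see which departure belongs to which arrival. Instrumenting the component supplies this information at a cost. An operator with a limited budget should therefore instrument the components where guessing from timestamps works worst.

Anandkumar, He, Bisdikian and Agrawal [1] model components as queues and propose instrumenting those with the highest load factors. Their main theorem says that, under three stochastic-order conditions, this choice is optimal for first-in first-out (FIFO) matching. Its proof passes through busy-period comparisons, copulas and multivariate stochastic orders.

Three questions arise in trying to simplify that proof. Do the conditions really order the accuracies? If not, what exactly do they imply? What further assumption restores the order? Each has an elementary answer.

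### 1.1. Technical Approach and Contributions

FIFO matching is decided by a race between two events. Either a transaction leaves before its successor arrives, or it is overtaken by its successor. The matching is correct exactly when an event of the first kind occurs before any event of the second kind. All our FIFO results follow from this description, without conditioning on the size of the busy period.

**Counterexamples:** Theorem 1 of [1] is false. Two queues can meet its hypotheses while the more heavily loaded one has accuracy $1/2$ and the other has accuracy $1/3$ (Proposition 1). A reversal can also be arranged for any prescribed inter-arrival density with finite mean (Proposition 2).

**Original hypotheses:** We prove the best bound on $P_k$ in terms of $P_m$ that these hypotheses allow (Theorem 1). The proof uses Chebyshev's covariance inequality and a geometric series. Consequently, if all pairs of queues meet the hypotheses, the load-factor heuristic earns at least half of the optimal gain in FIFO accuracy (Corollary 1).

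**Original conclusion:** With the dispersive order in place of the spread order, the conclusion follows from an inclusion of events under one coupling (Theorem 2). In particular, the original theorem holds when the two service laws belong to one location-scale family. For interval supports, the same coupling gives a corrected theorem on random matching (Theorem 3).

**Non-goals:** We do not treat the convex-order or processor-sharing statements of [1].

### 1.2. Related Work

Timestamp matching was studied in [3], and the allocation problem in [2, 1]. The model, the heuristic and the claims examined here come from [1]. All references are to its arXiv version, which we have not compared with the journal text. Our Lemma 1 restates the series in Appendix A of [1], and we reprove it. No result of [1] is assumed. We know of no earlier correction or alternative proof of its main theorem.

Overtaking in queueing networks was studied by Whitt [4]. The dispersive order is classical; see Bickel and Lehmann [5] and Shaked [6]. Quantile coupling, and the fact that the dispersive order implies the order of spreads, are standard [7]. So is Chebyshev's inequality [8].

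*Organization:* Section 2 gives the model and the claim under study. Section 3 describes the race and bounds its outcome. Section 4 recalls the stochastic orders. Section 5 contains the counterexamples and the corrected theorems, and Section 6 concludes. The longer proofs are in the appendices.

## 2. System Model and Formulation

### 2.1. System Model

A $GI/GI/\infty$ queue is driven by two independent i.i.d. sequences: inter-arrival times $X(i)$ and service times $T(i)$. Both are positive, with densities and finite means. The queue starts empty, and transaction $i$ arrives and leaves at the times
$$Y(i)=\sum_{j<i}X(j),\qquad C(i)=Y(i)+T(i).$$
The size of the first busy period is
$$B=\inf\{n\ge 1:\ C(j)<Y(n+1)\text{ for all }j\le n\}.$$
The load factor is $\rho=\mathbb E[T]/\mathbb E[X]$, and the spread is $V=T(1)-T(2)$. A subscript $k$ refers to queue $Q_k$.

As in [1, Eq. (2)], the accuracy of a matching rule is the probability that $B<\infty$ and all $B$ arrivals are matched to their own departures. The FIFO rule matches timestamps in order. We write $P$ for its accuracy, so $P_k$ is the quantity $P^{\rm FIFO}(k)$ of [1].

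### 2.2. Problem Formulation

Instrumenting a queue raises its accuracy to one. Given finitely many queues and a budget $E$, maximizing the total accuracy amounts to choosing a set $I$ of $E$ queues with the largest *gain*
$$g(I)=\sum_{k\in I}(1-P_k).$$
The load-factor heuristic chooses $E$ queues with the largest values of $\rho$.

The hypotheses of [1, Theorem 1] are
$$X_k\le_{st}X_m,\qquad T_k\ge_{st}T_m,\qquad |V_k|\ge_{st}|V_m|. \tag{H}$$
Its conclusion is that $\rho_k\ge\rho_m$ and $P_k\le P_m$. The first inequality follows by taking means. The second is the one at issue.

## 3. Timestamp-based Tracking

### 3.1. FIFO Matching as a Race

Define the events of *early departure* and *overtaking*,
$$\mathcal E_i=\{T(i)<X(i)\},\qquad \mathcal O_i=\{T(i)-T(i+1)>X(i)\}.$$
For each $i$ they are disjoint. Let $N$ be the first index at which one of them occurs, with $N=\infty$ if there is none.

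**Lemma 1 (Success of the FIFO Rule).** *The event that the busy period is finite and FIFO matches it correctly is*
$$\mathcal S=\bigcup_{n\ge1}\big(\{N\ge n\}\cap\mathcal E_n\big)=\bigcup_{n\ge1}\Big(\mathcal E_n\cap\bigcap_{i<n}\mathcal O_i^c\Big). \tag{1}$$

*Proof.* For $i<N$ we have $Y(i+1)\le C(i)\le C(i+1)$. So $B\ge N$, and the first $N$ transactions leave in order. If $N=\infty$, then $B=\infty$. If $\mathcal E_N$ occurs, all $N$ leave before the next arrival, so $B=N$ and FIFO is correct. If $\mathcal O_N$ occurs, transaction $N+1$ joins the busy period and leaves before transaction $N$, so FIFO is wrong. Both unions in (1) say that $N$ is finite and $\mathcal E_N$ occurs. $\square$

### 3.2. Tracking Accuracy

Since $V$ is symmetric, the two competing events have probabilities
$$u:=\mathbb P[\mathcal E_i]=\mathbb P[T<X],\qquad v:=\mathbb P[\mathcal O_i]=\tfrac12\,\mathbb P[|V|>X], \tag{2}$$
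where $X$ is independent of $T$ and $V$. These two numbers bound the accuracy from both sides.

**Lemma 2 (Bounds on FIFO Accuracy).** *At every queue,*
$$vP\ \le\ u(1-P)\ \le\ v.$$

*Proof.* See Appendix A. $\square$

## 4. Preliminaries: Stochastic Comparison

Let $F_Z^{-1}$ be the quantile function of $Z$, and consider the difference $F_{Z_1}^{-1}-F_{Z_2}^{-1}$ on $(0,1)$.

- The *stochastic order* $Z_1\ge_{st}Z_2$ means that this difference is nonnegative. Equivalently, $\mathbb E[\phi(Z_1)]\ge\mathbb E[\phi(Z_2)]$ for all bounded nondecreasing $\phi$.
- The *dispersive order* $Z_1\ge_{disp}Z_2$ means that this difference is nondecreasing.

The *quantile coupling* drives both queues by the same independent uniform variables $U(i),U'(i)$, through
$$T(i)=F_T^{-1}(U(i)),\qquad X(i)=F_X^{-1}(U'(i)).$$
If $X_k\le_{st}X_m$ and $T_k\ge_{st}T_m$, it gives
$$X_k(i)\le X_m(i),\qquad T_k(i)\ge T_m(i)\qquad\text{for all }i. \tag{3}$$
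If $T_k\ge_{disp}T_m$, it gives
$$T_m(i)>T_m(j)\ \Longrightarrow\ T_k(i)-T_k(j)\ge T_m(i)-T_m(j), \tag{4}$$
because the premise forces $U(i)>U(j)$. In particular, the dispersive order implies $|V_k|\ge_{st}|V_m|$.

Our FIFO counterexamples start from discrete service laws. The next lemma lets us give them continuous densities. A prime denotes an independent copy.

**Lemma 3 (Smoothing Preserves the Orders).** *Let $S_k,S_m$ take finitely many values, and let distinct values of either variable be at least $d>0$ apart. Suppose that $S_k\ge_{st}S_m$ and $|S_k-S_k'|\ge_{st}|S_m-S_m'|$. If $Z\in[0,d/2]$ is independent of them, then $T_k=S_k+Z$ and $T_m=S_m+Z$ satisfy the last two conditions of* (H).

*Proof.* The order of the service times follows by conditioning on $Z$. Since $W=Z-Z'$ is symmetric, $|V|$ has the law of $\big||S-S'|+W\big|$. For $|w|\le d/2$, the map $r\mapsto|r+w|$ is nondecreasing on $\{0\}\cup[d,\infty)$. Conditioning on $W$ gives the order of the spreads. $\square$

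## 5. Optimality in $GI/GI/\infty$ Queues

### 5.1. Failure Under the Spread Order

**Proposition 1 (Counterexample Under the FIFO Rule).** *There are two queues with continuous densities that satisfy* (H) *and have $\rho_k>\rho_m$, $P_k=1/2$ and $P_m=1/3$.*

*Proof.* Start with all inter-arrival times equal to $3$. Draw the service times uniformly from the lists
$$(2,4,8)\ \text{ at }Q_k,\qquad (0,4,4)\ \text{ at }Q_m.$$
The first list dominates the second entry by entry and has a larger mean. The variable $|V_m|$ equals $4$ with probability $4/9$ and is otherwise zero, while $\mathbb P[|V_k|\ge4]=4/9$. So (H) holds.

At $Q_m$, an initial $0$ gives success. An initial $4$ starts a run of $4$'s, none of which departs early. The last of them is overtaken by the following $0$. Hence $P_m=1/3$.

At $Q_k$, a $4$ neither departs early nor is overtaken, since $4-2<3<4$. Consider the first service time different from $4$. If it is $2$, it departs early and FIFO succeeds. If it is $8$, it starts a run of $8$'s that ends in overtaking, since $8-4>3$. The two cases are equally likely, so $P_k=1/2$.

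Now add to every inter-arrival and service time an independent copy of a variable $Z\in(0,1/2)$ with a continuous density. By Lemma 3, (H) still holds. Each event $\mathcal E_i$ or $\mathcal O_i$ compared an even integer with an odd one, and the noise changes their difference by less than $1$. So the events, and hence the accuracies, are unchanged. $\square$

With these two queues and $E=1$, the heuristic instruments the wrong queue.

The example also locates an error in Appendix F of [1]. There the accuracy conditional on $B=b$ is identified with the unconditional probability $\mathbb P[\bigcap_{i<b}\mathcal O_i^c]$. At $Q_m$ with $b=2$, the first quantity is $0$ and the second is $7/9$.

Restricting the arrival law does not rescue the claim.

**Proposition 2 (Counterexample for Any Arrival Density).** *Let both queues have the same prescribed inter-arrival density with finite mean, for instance an exponential one. There are continuous, compactly supported service densities for which* (H) *holds, $\rho_k>\rho_m$ and $P_k>P_m$.*

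*Proof.* See Appendix B. $\square$

### 5.2. Sharp Comparison Under the Spread Order

We next determine what the original hypotheses do imply.

**Theorem 1 (Sharp Comparison Under the FIFO Rule).** *If two $GI/GI/\infty$ queues satisfy* (H)*, then $\rho_k\ge\rho_m$ and*
$$P_k\ \le\ \frac1{2-P_m}\ =\ P_m+\frac{(1-P_m)^2}{2-P_m}. \tag{5}$$
*For each $p\in(0,1)$, the supremum of $P_k$ over such pairs with $P_m=p$ equals $1/(2-p)$.*

*Proof.* Taking means orders the load factors. By (2) and (H), $u_k\le u_m$ and $v_k\ge v_m$. If $u_k=0$, then $P_k=0$ by (1). Otherwise Lemma 2, applied first at $Q_m$ and then at $Q_k$, gives
$$P_k(1-P_m)\ \le\ P_k\,\frac{v_m}{u_m}\ \le\ P_k\,\frac{v_k}{u_k}\ \le\ 1-P_k.$$
This rearranges to (5). For sharpness, see Appendix C. $\square$

Thus the inequality claimed in [1] fails by at most the square of the error probability at $Q_m$. This yields a guarantee for the heuristic.

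**Corollary 1 (Guarantee for the Load-Factor Heuristic).** *Suppose every pair of queues satisfies* (H) *in one order or the other, and let $p$ be the smallest FIFO accuracy. The set $I$ chosen by the heuristic and an optimal set $I^*$ satisfy*
$$g(I)\ \ge\ \frac{g(I^*)}{2-p}\ \ge\ \frac{g(I^*)}2.$$

*Proof.* Pair the queues $k\in I\setminus I^*$ bijectively with the queues $m\in I^*\setminus I$. Each pair has $\rho_k\ge\rho_m$. If (H) holds for a pair in the reverse order, then both pairs of means must agree. Stochastically ordered laws with equal finite means coincide, so (H) holds in the stated order in every case. By (5), $1-P_k\ge(1-P_m)/(2-p)$. Sum over the pairs and add the terms from $I\cap I^*$. $\square$

### 5.3. Optimality Under the Dispersive Order

The spread order compares the law of a single service difference. The dispersive order compares all differences on one sample path, and this restores the original conclusion.

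**Theorem 2 (Optimality Under the FIFO Rule).** *For two $GI/GI/\infty$ queues,*
$$X_k\le_{st}X_m,\quad T_k\ge_{st}T_m,\quad T_k\ge_{disp}T_m\quad\Longrightarrow\quad\rho_k\ge\rho_m,\quad P_k\le P_m.$$
*If every pair of queues satisfies these hypotheses in one order or the other, the load-factor heuristic is optimal.*

*Proof.* Use the quantile coupling. By (3), an early departure at $Q_k$ is an early departure at $Q_m$ at the same index. By (3) and (4), an overtaking at $Q_m$ is an overtaking at $Q_k$ at the same index. The last expression in (1) now gives $\mathcal S_k\subseteq\mathcal S_m$. The load factors are ordered by taking means, and the pairing in Corollary 1 gives $g(I)\ge g(I^*)$. $\square$

Suppose, for example, that the service laws are those of $a_k+b_kS$ and $a_m+b_mS$, with $b_k,b_m>0$. Taking means in the spread order gives $b_k\ge b_m$, which implies the dispersive order. So [1, Theorem 1] holds as stated within any location-scale family of service laws.

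### 5.4. Optimality Under Random Matching

In this subsection each service density is positive on an interval $(\alpha,\beta)$, with $\beta\le\infty$, and zero outside its closure. A matching within the busy period is *valid* if the density is positive at every service time that it implies. The random rule picks a valid matching uniformly, and we write $P^{\rm RAND}$ for its accuracy.

Theorem 2 of [1] is case (a) below without the condition $\beta_k=\infty$.

**Theorem 3 (Comparison Under Random Matching).** *Let two $GI/GI/\infty$ queues have such service densities, with $X_k\le_{st}X_m$ and $T_k\ge_{st}T_m$. Then $P_k^{\rm RAND}\le P_m^{\rm RAND}$ in each of the following cases:*

*(a) $\alpha_k\le\alpha_m$ and $\beta_k=\infty$;*

*(b) $T_k\ge_{disp}T_m$.*

*The condition $\beta_k=\infty$ cannot be dropped from (a), even under identical Poisson arrivals.*

*Proof.* See Appendix D. $\square$

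### 5.5. Special Case: Scale Families

The scale-family statement [1, Corollary 1] survives.

**Corollary 2 (Optimality for Scale Families).** *Suppose all inter-arrival laws are rescalings of one law, and all service laws are rescalings of one law. Then the load-factor heuristic is optimal under FIFO matching. For service densities as in Section 5.4, it is also optimal under random matching.*

*Proof.* Changing the time unit at a queue alters neither its load factor nor its accuracies. Choose units so that every mean inter-arrival time is one. The arrival laws then coincide, and $T_k$ has the law of $\rho_kS$ for one positive variable $S$ of mean one. If $\rho_k\ge\rho_m$, then $(\rho_k-\rho_m)F_S^{-1}$ is nonnegative and nondecreasing. Apply Theorems 2 and 3(b). $\square$

## 6. Conclusion

Stochastic orders on arrivals, services and spreads do not order the FIFO accuracies of infinite-server queues. They give the sharp bound $P_k\le1/(2-P_m)$, and replacing the spread order by the dispersive order gives $P_k\le P_m$. Both proofs rest on the race between early departure and overtaking. They also use the independence of sojourn times, so processor-sharing queues would need a separate argument.

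## Appendix A. Proof of Lemma 2

Chebyshev's inequality states that $\mathbb E[f(T)h(T)]\ge\mathbb E[f(T)]\,\mathbb E[h(T)]$ for bounded nondecreasing $f$ and $h$. It reverses if one of the two is nonincreasing. Both forms follow by taking the expectation of $(f(T)-f(T'))(h(T)-h(T'))$.

The event
$$\{N\ge n\}=\bigcap_{i<n}\{X(i)\le T(i)\le X(i)+T(i+1)\}$$
does not involve $X(n)$ or $T(n+1)$, and it persists when $T(n)$ is increased. Given $T(n)=t$, it is therefore independent of $\mathcal E_n$ and of $\mathcal O_n$, and its conditional probability is nondecreasing in $t$. The conditional probability of $\mathcal E_n$ is nonincreasing in $t$, and that of $\mathcal O_n$ is nondecreasing. Two applications of Chebyshev's inequality give
$$v\,\mathbb P[N\ge n,\ \mathcal E_n]\ \le\ uv\,\mathbb P[N\ge n]\ \le\ u\,\mathbb P[N\ge n,\ \mathcal O_n].$$
Sum over $n$. By Lemma 1, the probabilities on the left add up to $P$, and those on the right add up to at most $1-P$. Hence $vP\le u(1-P)$.

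The second inequality is trivial if $u=0$. If $u>0$, then $N<\infty$ almost surely, because the events $\mathcal E_i$ are independent. The events $\mathcal E_1,\dots,\mathcal E_{n-1},\mathcal O_n$ involve disjoint sets of variables, so
$$1-P=\sum_{n\ge1}\mathbb P[N\ge n,\ \mathcal O_n]\ \le\ \sum_{n\ge1}\mathbb P\Big[\mathcal O_n\cap\bigcap_{i<n}\mathcal E_i^c\Big]=\sum_{n\ge1}(1-u)^{n-1}v=\frac vu.\qquad\square$$

## Appendix B. Proof of Proposition 2

Choose $c>0$ with $\mathbb P[X>c]=1/2$, and let $L>2c$. Begin with discrete service times:

- $S_m$ takes the values $0,c,L$ with probabilities $\frac1{15},\frac35,\frac13$.
- $S_k$ takes the value $c$ with probability $\frac23$, and each of $2L,3L,4L,5L$ with probability $\frac1{12}$.

Then $S_k\ge_{st}S_m$, with a strictly larger mean. The variable $|V_m|$ is at most $L$ and is nonzero with probability $118/225$. The variable $|V_k|$ is at least $L$ with probability $19/36>118/225$. So (H) holds.

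FIFO succeeds if, for some $b$, the first $b$ service times equal $c$ and $X(b)$ is the first inter-arrival time exceeding $c$. This event has probability $\sum_{b\ge1}(1/3)^b=1/2$ at $Q_k$, so $P_k\ge1/2$. At $Q_m$ it has probability $\sum_{b\ge1}(3/10)^b=3/7$.

Any other success at $Q_m$ has a $0$ or an $L$ among the first $N$ service times. A zero at an index $i+1\le N$, with $i\ge1$, would force $S_m(i)=X(i)$, which has probability zero. So zeros contribute only through $S_m(1)=0$, which has probability $1/15$.

Next let $j$ be the first index with $S_m(j)=L$, and let $\ell$ be the first later index with $S_m(\ell)\ne L$. A success with $j\le N$ requires $C(j)\le C(\ell)$, whether or not $\ell$ belongs to the busy period. Hence it requires $R:=Y(\ell)-Y(j)\ge L-c$. The variable $R$ is almost surely finite, and its law does not depend on $L$. For a sufficiently large fixed $L$,
$$P_m\le\frac37+\frac1{15}+\mathbb P[R\ge L-c]=\frac{52}{105}+\mathbb P[R\ge L-c]<\frac12.$$

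Finally add $\eta Z(i)$ to each service time, where the $Z(i)\in(0,1)$ are i.i.d. with a continuous density and independent of everything else. For small $\eta>0$, Lemma 3 preserves (H). Before the perturbation, almost surely $N$ is finite and none of the comparisons defining $\mathcal E_i,\mathcal O_i$ is a tie. So the indicator of $\mathcal S$ converges almost surely to its unperturbed value as $\eta\to0$. By bounded convergence, $P_k>P_m$ for small $\eta$. $\square$

## Appendix C. Sharpness in Theorem 1

We change the weights in Proposition 1. Let $0<\epsilon<\min(p,1/2)$ and $0<\delta<1$.

- At both queues the inter-arrival time is $3$ or $9$, with probabilities $1-\delta$ and $\delta$.
- At $Q_m$ the service time is $0$ or $4$, with probabilities $\epsilon$ and $1-\epsilon$.
- At $Q_k$ the service time is $2$, $4$ or $8$, with probabilities $\epsilon$, $1-2\epsilon$ and $\epsilon$.

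The service times are stochastically ordered. Also $|V_m|\in\{0,4\}$, and
$$\mathbb P[|V_m|=4]=2\epsilon(1-\epsilon)=\mathbb P[|V_k|\ge4].$$
So (H) holds. Service times are even and inter-arrival times are odd, so the smoothing in Proposition 1 preserves (H) and both accuracies.

Call a transaction *ordinary* if $(T(i),X(i))=(4,3)$. At $Q_m$, success means either $T(1)=0$, or a possibly empty run of ordinary transactions followed by the pair $(4,9)$. At $Q_k$, such a run gives success when followed either by $(4,9)$ or by a service time of $2$. Summing geometric series,
$$P_m=\epsilon+\frac{(1-\epsilon)\delta}{\delta+\epsilon(1-\delta)},\qquad P_k\ge\frac{\epsilon+(1-2\epsilon)\delta}{2\epsilon+(1-2\epsilon)\delta}.$$
Choose $\delta$ so that
$$\frac{\delta}{1-\delta}=\frac{\epsilon(p-\epsilon)}{1-p}.$$
Then $P_m=p$. As $\epsilon\to0$ we have $\delta/\epsilon\to p/(1-p)$, and the lower bound on $P_k$ tends to $1/(2-p)$. $\square$

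## Appendix D. Proof of Theorem 3

Let $M$ be the number of valid matchings. The true matching is almost surely valid, so $P^{\rm RAND}=\mathbb E[1/M;\ B<\infty]$. Outside a null set, arrival $i$ can be matched to the departure of transaction $j$ exactly when
$$\alpha-T(j)\ <\ Y(j)-Y(i)\ <\ \beta-T(j). \tag{6}$$

Under the quantile coupling,
$$T_k(j)-\alpha_k\ge T_m(j)-\alpha_m,\qquad \beta_k-T_k(j)\ge\beta_m-T_m(j).$$
In case (a) this follows from (3). In case (b), use
$$F_{T_k}^{-1}(t)-F_{T_k}^{-1}(s)\ge F_{T_m}^{-1}(t)-F_{T_m}^{-1}(s)\qquad(s<t),$$
first with $t=U(j)$ and $s\to0$, then with $s=U(j)$ and $t\to1$.

Thus the interval in (6) at $Q_k$ contains the one at $Q_m$, and both contain $0$. By (3), $Y_k(j)-Y_k(i)$ lies between $0$ and $Y_m(j)-Y_m(i)$. So every pair allowed at $Q_m$ is allowed at $Q_k$.

Also by (3), for $j\le n$ the quantity
$$C(j)-Y(n+1)=T(j)-X(j)-\dots-X(n)$$
is at least as large at $Q_k$ as at $Q_m$. Hence $B_m\le B_k$. When $B_k<\infty$, extend each valid matching at $Q_m$ by matching transactions $B_m+1,\dots,B_k$ to their own departures. This is an injection into the valid matchings at $Q_k$. Therefore $M_m\le M_k$, and $P_k^{\rm RAND}\le P_m^{\rm RAND}$.

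For the last assertion, give both queues the same unit-rate Poisson arrivals. Let $T_m$ have density $6t(1-t)$ on $(0,1)$, and put $T_k(i)=T_m(i)^{1/n}$. Both supports are $[0,1]$, and $T_k\ge_{st}T_m$.

With positive probability, $X(1)<1/4$, $X(2)>1$ and $T_m(1),T_m(2)\in(1/4,3/4)$. In that case $B_m=M_m=2$. So $P_m^{\rm RAND}<1$.

For every $n$, we have $B_k\le B^*:=\min\{i:X(i)>1\}$, which is almost surely finite. Almost surely, for all large $n$,
$$1-T_k(j)<\min_{i\le B^*}X(i)\qquad\text{for all }j\le B^*.$$
Then (6) excludes every pair with $i<j$, which leaves only the true matching. By bounded convergence, $P_k^{\rm RAND}\to1$. Hence $P_k^{\rm RAND}>P_m^{\rm RAND}$ for large $n$. $\square$
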